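# A SHORT PROOF OF THE ASYMPTOTIC EQUIVALENCE OF DENSITY ESTIMATION AND GAUSSIAN WHITE NOISE

Claude

*Autonomous unpublished manuscript*

Nussbaum (1996) proved that $n$ i.i.d. observations with density $f$ are asymptotically equivalent to a white noise experiment with drift $f^{1/2}$, when $f$ is bounded away from zero and ranges over a Hölder ball of exponent $\alpha>\frac12$. The known proofs rest on fine normal approximations of the binomial law. We give a self-contained proof that needs no such approximation. The sample is coupled to white noise at one reference density. The relative entropy between the two likelihood ratios then depends on the coupling only through first moments, and a one-sided bound for these follows from $\cosh t\le e^{t^2/2}$. There is no Poissonization, local limit theorem or tail estimate. The argument also yields the sharp rate for the deficiency distance.

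*AMS subject classifications.* Primary 62B15; secondary 62G07, 62G20.

*Key words and phrases.* Deficiency distance, quantile coupling, relative entropy, Haar basis.

**1. Introduction and main result.** An equivalence theorem in Le Cam's sense transfers all risk bounds for bounded losses from one model to another. In nonparametric statistics the natural target is Gaussian white noise. Brown and Low (1996) reached it from Gaussian regression, and Nussbaum (1996) from i.i.d. sampling. The second result is harder, since an empirical measure must be treated as Gaussian even on intervals that contain few observations. The purpose of this paper is to prove it by a short calculation.

For $\alpha\in(0,1]$ and $M,\varepsilon>0$, let $\Sigma_{\alpha,M,\varepsilon}$ be the set of probability densities on $[0,1]$ satisfying

$$f(x)\ge\varepsilon,\qquad |f(x)-f(y)|\le M|x-y|^\alpha,\qquad x,y\in[0,1].$$

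For experiments $\mathbb E=(P_f)$ and $\mathbb F=(Q_f)$ with a common parameter set, put

$$\delta(\mathbb E,\mathbb F)=\inf_K\sup_f\|KP_f-Q_f\|,\qquad \Delta(\mathbb E,\mathbb F)=\max\{\delta(\mathbb E,\mathbb F),\delta(\mathbb F,\mathbb E)\}.$$

Here $K$ runs through Markov kernels and $\|\cdot\|$ is the total variation ($L_1$) norm. Admitting Le Cam's more general transitions can only decrease $\Delta$.

THEOREM 1.1. *Let $\Sigma\subset\Sigma_{\alpha,M,\varepsilon}$ with $\alpha>\frac12$. Let $\mathbb E_n$ and $\mathbb G_n$ be the experiments with parameter $f\in\Sigma$ and respective observations*

$$X_1,\dots,X_n\quad\text{i.i.d. with density } f,\tag{1}$$

$$dY(t)=f^{1/2}(t)\,dt+\tfrac12n^{-1/2}\,dW(t),\qquad t\in[0,1],\tag{2}$$

*where $W$ is a standard Wiener process. Then $\Delta(\mathbb E_n,\mathbb G_n)\to0$. More precisely, with $C$ depending only on $\alpha,M,\varepsilon$,*

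$$\Delta^2(\mathbb E_n,\mathbb G_n)\le C\rho_n,\qquad \rho_n=n^{-(2\alpha-1)/(2\alpha+1)}.$$

The first assertion is Theorem 1.1 of Nussbaum (1996). It fails at $\alpha=\frac12$ [Brown and Zhang (1998)]. The rate is also known: Ray and Schmidt-Hieber (2018) obtain it together with a matching lower bound.

Nussbaum's proof uses Poissonization to cut the experiment into independent pieces. To each piece it applies Koltchinskii's (1994) functional version of the inequality of Komlós, Major and Tusnády (1975). Carter (2002) instead compared multinomial and normal experiments; see Mariucci (2016) for an exposition and Ouimet (2021) for a simplification. The resulting general bound for $k$ cells is $O(kn^{-1/2})$. Since binning costs $O(n^{1/2}k^{-\alpha})$, this bound alone does not reach $\alpha\le1$.

The simplest earlier proof known to us for all $\alpha>\frac12$ is that of Brown, Carter, Low and Zhang (2004), which also covers certain Besov classes. It needs a Poissonization step, a local limit theorem for square roots of Poisson variables, and a Hellinger bound for quantile transforms of binomial variables. The last of these depends on the refinement of Tusnády's inequality by Carter and Pollard (2004). Ray and Schmidt-Hieber (2018) extend this approach to small densities.

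We keep several devices from this literature. The dyadic quantile coupling is that of Komlós, Major and Tusnády, in the randomized form used by Brown, Carter, Low and Zhang, although we use none of the known estimates for it. Comparing likelihood ratios on one probability space is Le Cam's method. The reduction to a uniform reference density and the exchange of two half samples follow Nussbaum. Localization in $L_4$ appears in Ray and Schmidt-Hieber.

Our contribution is to replace all the approximation theory by a first moment inequality (Lemma 2.3) and an entropy bound (Proposition 2.4), neither of which we have seen elsewhere. Beyond these we need only textbook facts, such as Pinsker's inequality, the likelihood ratio of a Gaussian shift and the Arzelà–Ascoli theorem.

Sections 2 and 3 contain the argument. Three statements made there are proved in Sections 4–6. We may take $\Sigma=\Sigma_{\alpha,M,\varepsilon}$, since restricting the parameter set cannot increase $\Delta$. Every $f\in\Sigma$ takes the value 1 somewhere, so $\varepsilon\le f\le1+M$. The laws of (1) and (2) are written $P_f^n$ and $Q_{n,f}$. Constants $C$ depend only on $\alpha,M,\varepsilon$ and may change from line to line.

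**2. The local approximation.** We first construct kernels adapted to a known density $f_0$.

THEOREM 2.1. *For every $n\ge1$ and $f_0\in\Sigma$ there are Markov kernels $K_{n,f_0}$ and $K'_{n,f_0}$ such that, for all $f\in\Sigma$,*

$$\|K_{n,f_0}P_f^n-Q_{n,f}\|^2+\|K'_{n,f_0}Q_{n,f}-P_f^n\|^2\le C\big(n\|f-f_0\|_4^4+\rho_n\big).$$

Both kernels come from one coupling, by the following principle [cf. Le Cam and Yang (1990), page 16, and Nussbaum (1996), Proposition 2.2].

LEMMA 2.2. *Let $U$ and $Z$ be random elements of Polish spaces, defined on one probability space, with laws $\mu$ and $\nu$. Let $K$ be the conditional law of $Z$ given $U$, and $K'$ that of $U$ given $Z$. For any probability measures $dP=p\,d\mu$ and $dQ=q\,d\nu$, both $\|KP-Q\|$ and $\|K'Q-P\|$ are at most $E|p(U)-q(Z)|$.*

PROOF. For measurable $\phi$ with $|\phi|\le1$,

$$\int\phi\,d(KP-Q)=E\big[\phi(Z)(p(U)-q(Z))\big]\le E|p(U)-q(Z)|.$$

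The other bound is symmetric. □

We now standardize the two experiments. Let $F_0$ be the distribution function of $f_0$, and put

$$r=(f/f_0)\circ F_0^{-1},\qquad g=r-1,\qquad w=2(r^{1/2}-1).$$

Observing (1) is the same as observing $U_i=F_0(X_i)$, $i\le n$, which are i.i.d. with density $r$. They are uniform when $f=f_0$, and the likelihood ratio of $f$ to $f_0$ is

$$L=\prod_{i=1}^n r(U_i).\tag{3}$$

Let $\mathscr D$ be the family of dyadic intervals $[l2^{-j},(l+1)2^{-j})\subset[0,1)$, $j\ge0$. For $I\in\mathscr D$ with halves $I_+$ and $I_-$, let $h_I=|I|^{-1/2}(\chi_{I_+}-\chi_{I_-})$. Together with $h_*=1$ these functions form the Haar basis of $L_2(0,1)$. We write $v_I=\int vh_I$ for the coefficients of a function $v$.

By a change of variables, the functions $\psi_I=f_0^{1/2}\cdot(h_I\circ F_0)$ also form an orthonormal basis. In (2), the variables

$$Z_I=2n^{1/2}\int\psi_I\,(dY-f_0^{1/2}dt),\qquad I\in\mathscr D\cup\{*\},$$

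are therefore independent with laws $N(n^{1/2}w_I,1)$. Observing $Z=(Z_I)$ is the same as observing the continuous path $Y$, because almost surely

$$Y(t)=\int_0^tf_0^{1/2}+\tfrac12n^{-1/2}\sum_IZ_I\int_0^t\psi_I\qquad\text{for all rational }t.$$

The $Z_I$ are standard normal when $f=f_0$. The likelihood ratio of $f$ to $f_0$ is $\Lambda(w)$, where

$$\Lambda(v)=\exp\Big\{n^{1/2}\sum_Iv_IZ_I-\frac n2\|v\|_2^2\Big\},\qquad v\in L_2(0,1).\tag{4}$$

By Lemma 2.2, it remains to couple a uniform sample $U$ with a standard normal sequence $Z$, without reference to $f$, so that $E|L-\Lambda(w)|$ is small.

Let $\xi$ be standard normal. For $m\ge0$, let $q_m:\mathbb R\to\{-m,-m+2,\dots,m\}$ be a nondecreasing function such that $q_m(\xi)$ is distributed as a sum of $m$ independent symmetric signs. The next lemma, proved in Section 4, is all that we need to know about $q_m$.

LEMMA 2.3. *Let $S=q_m(\xi)$. For every nondecreasing real function $\ell$,*

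$$E[\xi\,\ell(S)]\ge(m+1)^{-1/2}E[S\,\ell(S)].$$

The coupling is as follows. Let $U_1,\dots,U_n$ be i.i.d. uniform. For $I\in\mathscr D$, let $N_I$ be the number of points in $I$ and put $S_I=N_{I_+}-N_{I_-}$. Given $U$, draw all the $Z_I$ independently: $Z_*$ from the standard normal law, and $Z_I$, $I\in\mathscr D$, from the standard normal law conditioned on the interval $\{z:q_{N_I}(z)=S_I\}$.

Unconditionally, the $Z_I$ are i.i.d. standard normal. To see this, fix $j$ and condition on the counts $N_I$ with $|I|=2^{-j}$. The corresponding $S_I$ are then independent sums of $N_I$ symmetric signs. This remains true if we also condition on $Z_*$ and the $Z_J$ with $|J|>2^{-j}$, because their law given $U$ depends only on those counts. Under this conditioning, the pairs $(Z_I,S_I)$ with $|I|=2^{-j}$ are thus independent and distributed as $(\xi,q_{N_I}(\xi))$. The claim follows by induction on $j$, and we have also shown that

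$$\mathscr L(Z_I,S_I\mid N_I=m)=\mathscr L(\xi,q_m(\xi)).\tag{5}$$

On this probability space, $L$ and $\Lambda(g)$ are probability densities. Since $\log\Lambda(g)$ is affine in $Z$, their relative entropy depends on the coupling only through the numbers $E[LZ_I]$. In Section 5 we bound these by Lemma 2.3 and obtain the following.

PROPOSITION 2.4. *For every positive continuous density $r=1+g$ on $[0,1]$,*

$$E\Big[L\log\frac L{\Lambda(g)}\Big]\le\frac n3\|g\|_4^4+\sum_{I\in\mathscr D}\frac{g_I^2}{|I|}.$$

PROOF OF THEOREM 2.1. We have $g-w=(r^{1/2}-1)^2\le g^2$. Hence the relative entropy of the two Gaussian shifts satisfies

$$E\Big[\Lambda(g)\log\frac{\Lambda(g)}{\Lambda(w)}\Big]=\frac n2\|g-w\|_2^2\le\frac n2\|g\|_4^4.$$

Pinsker's inequality states that $(E|A-B|)^2\le2E[A\log(A/B)]$ for probability densities $A$ and $B$. Applying it to the pairs $L,\Lambda(g)$ and $\Lambda(g),\Lambda(w)$, we get

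$$\big(E|L-\Lambda(w)|\big)^2\le4n\|g\|_4^4+4\sum_{I\in\mathscr D}\frac{g_I^2}{|I|}.\tag{6}$$

Since $f_0\ge\varepsilon$, the ratio $f/f_0$ is $\alpha$-Hölder and $F_0^{-1}$ is Lipschitz, both with constant $C$. So $g$ is $\alpha$-Hölder with constant $C$, and $g_I^2\le C|I|^{2\alpha+1}$. Put $\eta=n^{-1/(2\alpha+1)}$, so that $\eta^{2\alpha-1}=(n\eta^2)^{-1}=\rho_n$. Use Bessel's inequality for the intervals with $|I|\ge\eta$ and the Hölder bound for the others. As $\alpha>\frac12$,

$$\sum_{I\in\mathscr D}\frac{g_I^2}{|I|}\le\frac{\|g\|_2^2}{\eta}+C\sum_{j:\,2^{-j}<\eta}2^{-j(2\alpha-1)}\le n\|g\|_2^4+\frac1{n\eta^2}+C\eta^{2\alpha-1}\le n\|g\|_4^4+C\rho_n.$$

Finally, $\|g\|_4^4=\int(f-f_0)^4f_0^{-3}\le\varepsilon^{-3}\|f-f_0\|_4^4$. Insert these bounds in (6) and apply Lemma 2.2. □

**3. From local to global results.** Half of the data will supply $f_0$ while the other half is transformed. Histograms are accurate enough for this, as we verify in Section 6.

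LEMMA 3.1. *In each of $\mathbb E_n$ and $\mathbb G_n$ there is an estimator $\hat f$ with finitely many values, all in $\Sigma$, such that*

$$\sup_{f\in\Sigma}\,nE_f\|\hat f-f\|_4^4\le C\rho_n.$$

PROOF OF THEOREM 1.1. Since $\Delta\le2$, we may assume $n\ge2$. Write $n=a+b$ with integers $a,b\ge n/3$. Let $\mathbb A=(R_f)$ be either $\mathbb E_a$ or $\mathbb G_a$, and let $\hat f$ be its estimator from Lemma 3.1.

In the product experiment $\mathbb A\otimes\mathbb E_b$, keep the first observation $x$ and apply $K_{b,\hat f(x)}$ to the second. This defines a Markov kernel, since $\hat f$ has finite range. By Theorem 2.1 and Jensen's inequality, the distance from the image of $R_f\otimes P_f^b$ to $R_f\otimes Q_{b,f}$ is at most

$$\int\|K_{b,\hat f(x)}P_f^b-Q_{b,f}\|\,R_f(dx)\le C\big(bE_f\|\hat f-f\|_4^4+\rho_b\big)^{1/2}\le C\rho_n^{1/2}.$$

The kernels $K'$ give the same bound in the opposite direction. Hence

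$$\Delta(\mathbb A\otimes\mathbb E_b,\mathbb A\otimes\mathbb G_b)\le C\rho_n^{1/2}.$$

We use this twice, the second time with $a$ and $b$ interchanged:

$$\Delta(\mathbb E_a\otimes\mathbb E_b,\ \mathbb E_a\otimes\mathbb G_b)+\Delta(\mathbb E_a\otimes\mathbb G_b,\ \mathbb G_a\otimes\mathbb G_b)\le C\rho_n^{1/2}.$$

Here $\mathbb E_a\otimes\mathbb E_b=\mathbb E_n$. If $Y'$ and $Y''$ are the observations in $\mathbb G_a\otimes\mathbb G_b$, then $(aY'+bY'')/n$ has law $Q_{n,f}$. The difference $Y'-Y''$ is uncorrelated with this process, hence independent of it, and has a law free of $f$. Together the two determine $(Y',Y'')$. Thus $\Delta(\mathbb G_a\otimes\mathbb G_b,\mathbb G_n)=0$, and the triangle inequality completes the proof. □

**4. The binomial inequality.** We use the beta integral for a binomial tail, which is also the starting point of Carter and Pollard (2004). On the logistic scale, minus the logarithm of the integrand has second derivative at most $m+1$. This permits a direct comparison with a normal density, in the spirit of Caffarelli's (2000) contraction theorem.

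PROOF OF LEMMA 2.3. Both sides vanish for constant $\ell$, which settles the case $m=0$. On the range of $S$, a nondecreasing function is a constant plus a nonnegative combination of the indicators of $\{S\ge2k-m\}$, $1\le k\le m$. So it suffices to treat one such event. Up to a null set it equals $\{\xi>z\}$ for some real $z$.

Let $\Phi$ be the standard normal distribution function. Put $\sigma=(m+1)^{1/2}$ and $p=p(t)=e^t/(2\cosh t)$, and define

$$G(t)=\sum_{i=k}^m\binom mip^i(1-p)^{m-i}=\frac{E[e^{tS}\chi_{\{\xi>z\}}]}{(\cosh t)^m},\qquad H(t)=\Phi(\sigma t-z).$$

Both are distribution functions on $\mathbb R$, and $G(0)=H(0)$. Moreover,

$$G'(0)=E[S\chi_{\{\xi>z\}}],\qquad H'(0)=\sigma\Phi'(z)=\sigma E[\xi\chi_{\{\xi>z\}}].$$

We must therefore show that $G'(0)\le H'(0)$.

The derivative of the binomial sum with respect to $p$ telescopes to $k\binom mkp^{k-1}(1-p)^{m-k}$, and $p'=2p(1-p)$. So $G'$ is a positive multiple of $p^k(1-p)^{m+1-k}$. From $\cosh t\le e^{t^2/2}$ we obtain

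$$\frac{G'(t)}{G'(0)}=\frac{e^{(2k-m-1)t}}{(\cosh t)^{m+1}}\ge e^{(2k-m-1)t-\sigma^2t^2/2}=e^{ct}\,\frac{H'(t)}{H'(0)},$$

where $c=2k-m-1-\sigma z$. On at least one of the half-lines $t>0$ and $t<0$ we have $e^{ct}\ge1$. Since $G(0)=H(0)$, the densities $G'$ and $H'$ have the same positive integral over that half-line. Integrating over it gives $1/G'(0)\ge1/H'(0)$. □

**5. The relative entropy of the likelihood ratios.** Write $E_r[\,\cdot\,]=E[L\,\cdot\,]$. Under this expectation the $U_i$ are i.i.d. with density $r$. Let $\bar g_I=|I|^{-1}\int_Ig$. The averages of $g$ over the halves $I_\pm$ are then

$$\bar g_{I_\pm}=\bar g_I\pm|I|^{-1/2}g_I.\tag{7}$$

PROOF OF PROPOSITION 2.4. We may assume that the sum in the statement is finite. The variable $L$ is bounded, the series in (4) converges in mean square, and $g_*=\int g=0$. Hence

$$E\Big[L\log\frac L{\Lambda(g)}\Big]=n\int r\log r+\frac n2\int g^2-\sum_{I\in\mathscr D}n^{1/2}g_IE_rZ_I.\tag{8}$$

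Fix $I\in\mathscr D$. By construction, $Z_I$ and $L$ are conditionally independent given $(N_I,S_I)$. Given which points lie in $I_+$, in $I_-$ and outside $I$, the points are independent and uniform on these sets. Since $N_{I_\pm}=(N_I\pm S_I)/2$, it follows from (3) that

$$E[L\mid N_I,S_I]=\kappa(N_I)\Big(\frac{1+\bar g_{I_+}}{1+\bar g_{I_-}}\Big)^{S_I/2}$$

with a positive factor $\kappa(N_I)$. By (7), $g_IE[L\mid N_I,S_I]$ is nondecreasing in $S_I$, whatever the sign of $g_I$. In view of (5), we may apply Lemma 2.3 to this function conditionally on $N_I$. This gives

$$g_IE_rZ_I\ge g_IE_r\big[S_I(N_I+1)^{-1/2}\big].$$

Now $S_I=|I|^{1/2}\sum_ih_I(U_i)$ and $E_rh_I(U_1)=g_I$. When $h_I(U_1)\ne0$ we have $N_I=1+N'$, where $N'$ counts the points $U_2,\dots,U_n$ in $I$. This count is independent of $U_1$, and $E_rN'\le n|I|(1+\bar g_I)$. By symmetry in the $U_i$ and the tangent bound $x^{-1/2}\ge(3-x)/2$ for $x>0$,

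$$n^{1/2}g_IE_rZ_I\ge ng_I^2\,E_r\Big[\Big(\frac{N'+2}{n|I|}\Big)^{-1/2}\Big]\ge ng_I^2-\frac n2\bar g_Ig_I^2-\frac{g_I^2}{|I|}.\tag{9}$$

To sum over $I$ we use

$$\sum_{I\in\mathscr D}g_I^2=\int g^2,\qquad 3\sum_{I\in\mathscr D}\bar g_Ig_I^2=\int g^3.\tag{10}$$

The first identity is Parseval's. For the second, (7) gives

$$3\bar g_Ig_I^2=|I_+|\,\bar g_{I_+}^3+|I_-|\,\bar g_{I_-}^3-|I|\,\bar g_I^3.$$

Since $\int g=0$, the sum of these terms over $|I|>2^{-j}$ telescopes to $\sum_{|I|=2^{-j}}|I|\,\bar g_I^3$. This tends to $\int g^3$ by continuity of $g$.

Combining (8)–(10), we find

$$E\Big[L\log\frac L{\Lambda(g)}\Big]\le n\int\Big(r\log r-\frac{g^2}2+\frac{g^3}6\Big)+\sum_{I\in\mathscr D}\frac{g_I^2}{|I|}.$$

Multiplying the inequality $\log(1+g)\le g-g^2/2+g^3/3$ by $1+g>0$ shows that the integrand is at most $g+g^4/3$. As $\int g=0$, the proposition follows. □

**6. The preliminary estimator.** We treat both experiments together, writing $\tau f=f$ in $\mathbb E_n$ and $\tau f=f^{1/2}$ in $\mathbb G_n$. On $[\varepsilon,1+M]$ the square root is Lipschitz with a Lipschitz inverse.

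PROOF OF LEMMA 3.1. Divide $[0,1]$ into $k=\lceil n^{1/(2\alpha+1)}\rceil\le n$ equal cells. Both $k^{-4\alpha}$ and $(k/n)^2$ are at most $4\rho_n/n$. Let $T$ be the step function whose value on a cell $D$ is

$$\frac kn\,\#\{i:X_i\in D\}\quad\text{in }\mathbb E_n,\qquad k\int_DdY\quad\text{in }\mathbb G_n.$$

For $x\in D$, the mean of $T(x)$ is the average of $\tau f$ over $D$, so its bias is at most $Ck^{-\alpha}$. In $\mathbb G_n$ its fourth central moment is $3(k/(4n))^2$. In $\mathbb E_n$ the count is binomial with mean $\lambda\le Cn/k$, so that moment is at most $(k/n)^4(3\lambda^2+\lambda)\le C(k/n)^2$. In both cases,

$$E_f\|T-\tau f\|_4^4\le C\rho_n/n.$$

By the Arzelà–Ascoli theorem, $\Sigma$ contains a finite $k^{-\alpha}$-net $f_1,\dots,f_J$ for the uniform norm. Let $\hat f$ be the first $f_j$ that minimizes $\|T-\tau f_j\|_4$. Comparison with a net point closest to $f$ gives $\|T-\tau\hat f\|_4\le\|T-\tau f\|_4+Ck^{-\alpha}$. Hence

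$$\|\hat f-f\|_4\le C\|\tau\hat f-\tau f\|_4\le C\big(\|T-\tau f\|_4+k^{-\alpha}\big).$$

Taking fourth moments proves the lemma. □
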